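# Extending a Submodular Function to Every Larger Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real-valued function on a lattice has a submodular extension to every lattice containing that lattice as a sublattice if and only if it has a bounded submodular extension to the lattice of intervals that is isotone under inclusion. On a finite lattice this condition is a linear program. A finite lattice $L$ is modular if and only if every submodular function on a sublattice of $L\times L$ extends to $L\times L$. For a submodular function on a sublattice of a product of $n$ chains, the condition amounts to finite variation along chains, and the extension can be given oscillation at most $n+1$ times the variation. This factor is best possible up to $n^{o(1)}$, even for extension from a sublattice of $\{0,1\}^n$ to the whole cube.

---

A submodular cost is often specified only on a sublattice $T$ of feasible decisions, while a theorem or an algorithm needs it on an ambient lattice $S$. Topkis [15, Section 5] gave sufficient conditions for a submodular extension to exist. They depend on $S$, through its valuations or its metric. We ask what is required of the function alone.

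To be precise, call $f:T\to\mathbb R$ *universally extendable* if it has a real-valued submodular extension to every lattice that has $T$ as a sublattice. Let $I(T)=\{(y,x):y\le x\}$. This is a sublattice of $T\times T$, and we think of $(y,x)$ as the interval from $y$ to $x$. Borrowing a term from interval analysis [10], call $\Phi$ an *interval extension* of $f$ if $\Phi$ is submodular on $I(T)$ and

$$\Phi(x,x)=f(x),\qquad \Phi(y',x')\le\Phi(y,x)\quad\text{whenever } y\le y'\le x'\le x. \tag{1}$$

The main result is that, on any lattice, $f$ is universally extendable if and only if it has a bounded interval extension.

Extension can fail even among small finite lattices. Let $N_5=\{o,a,b,c,e\}$ be the pentagon, with $o<a<b<e$, $a\vee c=e$ and $b\wedge c=o$. Any submodular $F$ on $I(N_5)$ satisfies

$$\begin{aligned}F(b,e)+F(c,c)&\ge F(o,c)+F(e,e),\\ F(o,c)+F(a,a)&\ge F(o,o)+F(a,e),\\ F(a,e)+F(b,b)&\ge F(a,b)+F(b,e).\end{aligned}$$

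When these are added, three terms cancel and we are left with

$$F(a,b)\le F(a,a)+F(b,b)+F(c,c)-F(o,o)-F(e,e). \tag{2}$$

The diagonal together with $(a,b)$ is a six-element sublattice. In it, $(a,b)$ is neither the meet nor the join of an unordered pair, so the indicator of $(a,b)$ is submodular there. By (2) it has no submodular extension.

Section 1 fixes notation. Section 2 shows that a bounded interval extension is sufficient. It also shows that the criterion is strictly weaker than being the sum of a bounded isotone and a bounded antitone submodular function.

Section 3 proves necessity by constructing, for each $T$, one larger lattice that tests all functions on $T$. When $T$ is finite, finite larger lattices suffice and the test is a linear program.

Section 4 gives three characterizations of modularity for finite lattices. Two concern extension, and the third is a converse to the theorem that the minimizers of a submodular function form a sublattice.

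Section 5 treats sublattices of a product of $n$ chains, where the criterion becomes finite variation. It determines the worst-case size of an extension up to a factor $n^{o(1)}$, and it shows that finite variation is no longer sufficient with countably many coordinates. Section 6 compares these results with the convex case.

The closest earlier work is that of Topkis. Under mild conditions on $T$, he extends a submodular function that becomes isotone after adding a valuation of $S$, which covers finite modular $S$. He also extends continuously differentiable submodular functions from compact sublattices of $\mathbb R^n$. Elbracht, Kneip and Teegen [5] extend submodular functions from an interval of a finite lattice. They leave open whether a symmetric submodular function can always be extended to a larger lattice with an order-reversing involution, and Section 4 shows that it cannot. Extension from a sublattice of $\{0,1\}^n$ by a penalty term is standard [13, 18], and our lower bound shows that no other method gives much smaller values in the worst case. Extension from arbitrary subsets of the cube is a different problem, studied in [3, 14], and cancellations like the one behind (2) are used there as certificates. Lovász [8] proved that a bounded submodular set function has finite variation. Bérczi et al. [2] showed that such a function need not be the sum of an isotone and an antitone submodular function, and Corollary 5.2(b) strengthens this.

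## 1. NOTATION AND PRELIMINARY FACTS

Lattices are nonempty and functions are real-valued. A *valuation* is a function that is both submodular and supermodular. The *oscillation* of $f$ is $\operatorname{osc}f=\sup f-\inf f$. Its *variation* $V(f)$ is the supremum of $\sum_i|f(x_i)-f(x_{i-1})|$ over all finite chains $x_0\le\dots\le x_k$. The indicator of a statement is written $\mathbf 1[\cdot]$. For fixed $u$, the function $\mathbf 1[x\not\le u]$ is isotone and submodular, and $\mathbf 1[x\not\ge u]$ is antitone and submodular. We write $Q=\{00,01,10,11\}$ for the lattice $\{0,1\}^2$.

A function $F(x,t)$ has *antitone differences* if $F(x,t')-F(x,t)$ is antitone in $x$ whenever $t\le t'$. A submodular function on a product has this property [15, Theorem 3.1]. The following converse is standard [16].

**LEMMA 1.1.** *A function on a product of two lattices is submodular if it is submodular in each variable and has antitone differences.*

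*Proof.* Add the inequalities

$$F(x,t)-F(x\wedge y,t)\ge F(x\vee y,t)-F(y,t)\ge F(x\vee y,t\vee u)-F(y,t\vee u),$$
$$F(x\wedge y,t)-F(x\wedge y,t\wedge u)\ge F(x\wedge y,t\vee u)-F(x\wedge y,u)\ge F(y,t\vee u)-F(y,u).\qquad\square$$

**LEMMA 1.2.** *Let $T$ be a directed union of sublattices $T_\alpha$ of $S$. If each restriction $f|T_\alpha$ has a submodular extension to $S$ with values in a fixed real interval $[p,q]$, then so does $f$.*

*Proof.* The sets of such extensions are closed in the compact space $[p,q]^S$ and have the finite intersection property. $\square$

## 2. INTERVAL EXTENSIONS

The inequalities in (1) need only be checked against the endpoints.

**LEMMA 2.1.** *Let $\Phi$ be submodular on $I(T)$ with $\Phi(x,x)=f(x)$. Then $\Phi$ is an interval extension of $f$ if and only if $\Phi(y,x)\ge\max\{f(y),f(x)\}$ for all $y\le x$.*

*Proof.* Necessity is clear. For $y\le z\le x$, submodularity applied to $(y,x)$ and $(z,z)$ gives

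$$\Phi(y,x)+f(z)\ge\Phi(y,z)+\Phi(z,x). \tag{3}$$

Each term on the right is at least $f(z)$, so each is at most $\Phi(y,x)$. Shrinking an interval at one end and then at the other gives (1). $\square$

The next proof is a two-sided version of the proof of [15, Lemma 5.1].

**THEOREM 2.1.** *If $f$ has a bounded interval extension $\Phi$ and $T$ is a sublattice of $S$, then $f$ has a submodular extension $F$ to $S$ with $\inf f\le F\le\sup\Phi$.*

*Proof.* The lattice $T$ is the directed union of its intervals. By Lemma 1.2 we may therefore assume that it has a least element $0_T$ and a greatest element $1_T$. For $s\in S$ put

$$\Lambda(s)=\{y\in T:y\le s\}\cup\{0_T\},\qquad U(s)=\{x\in T:s\le x\}\cup\{1_T\},$$
$$F(s)=\inf\{\Phi(y,x):y\in\Lambda(s),\ x\in U(s)\}.$$

By (1), $F$ satisfies the stated bounds and equals $f$ on $T$. If $y\in\Lambda(s)$ and $y'\in\Lambda(s')$, then $y\wedge y'\in\Lambda(s\wedge s')$ and $y\vee y'\in\Lambda(s\vee s')$. The same holds for $U$. Hence

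$$F(s\wedge s')+F(s\vee s')\le\Phi(y,x)+\Phi(y',x')$$

for all admissible choices, and taking infima finishes the proof. $\square$

Suppose $f=g+h$, where $g$ and $h$ are bounded and submodular, $g$ is isotone and $h$ is antitone. Then $g(x)+h(y)$ is a bounded interval extension.

**COROLLARY 2.1.** *Every submodular function on a finite modular lattice is universally extendable.*

*Proof.* The height function $\rho$ is a strictly isotone valuation [4]. Take $g=f+C\rho$ and $h=-C\rho$ with $C$ large. $\square$

Here the larger lattice need not be modular or finite, and $\rho$ need not extend to a valuation on it.

Such sums do not exhaust the universally extendable functions. On $N_5\times N_5$ let

$$f(s,t)=\mathbf 1[s\not\le a]\cdot\mathbf 1[t\not\ge b].$$

This function is isotone in $s$, antitone in $t$, and submodular by Lemma 1.1. So $\Phi((s,t),(s',t'))=f(s',t)$ is an interval extension.

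Suppose that $f=g+h$ as above. Since $f(\cdot,b)$ and $f(a,\cdot)$ vanish, $g(\cdot,b)$ and $g(a,\cdot)$ are valuations on $N_5$. A valuation on $N_5$ takes equal values at $a$ and $b$, so $g(b,b)=g(a,b)=g(a,a)$. Monotonicity then forces $g(b,a)=g(a,a)$, and the same argument applies to $h$. But $f(b,a)=1$ and $f(a,a)=0$, a contradiction.

## 3. A LATTICE THAT TESTS EXTENSION

To prove necessity we place many copies of $I(T)$ inside one lattice, all sharing the diagonal $T$. The copies are indexed by an auxiliary lattice $K$. We choose $K$ so that every submodular function satisfies the condition of Lemma 2.1 on at least one copy.

The first construction is a form of Wille's tensor product of concept lattices [17]; see also [7].

**LEMMA 3.1.** *Let $T$ be a lattice, and let $K$ be a lattice with least and greatest elements $0\ne1$. There are a lattice $S$ having $T$ as a sublattice and a map $\beta:I(T)\times K\to S$, preserving meets and joins in each argument separately, such that*

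$$\beta((x,x),k)=x,\qquad\beta((y,x),0)=y,\qquad\beta((y,x),1)=x.$$

*If $T$ and $K$ are finite, so is $S$.*

*Proof.* Say that $(s,\mu)\in T\times(K\setminus\{0\})$ is related to $(t,\nu)\in T\times(K\setminus\{1\})$ if $s\le t$ or $\mu\le\nu$. Let $S$ consist of the pairs of sets $(E,D)$ in which each set comprises exactly the elements related to every member of the other. Ordered by inclusion of $E$, this is a lattice. Meets are obtained by intersecting the sets $E$, and joins by intersecting the sets $D$ [4, Chapter V].

For $y\le x$ and $k\in K$ put

$$E=\{(s,\mu): s\le x,\ \text{and } (s\le y\text{ or }\mu\le k)\},$$
$$D=\{(t,\nu): y\le t,\ \text{and } (x\le t\text{ or }k\le\nu)\}.$$

Let $(s,\mu)\in E$ and $(t,\nu)\in D$. If $s\not\le t$, then $s\not\le y$ and $x\not\le t$, so $\mu\le k\le\nu$. Thus the two are related.

Conversely, suppose $(t,\nu)$ is related to all of $E$. Since $(y,1)\in E$, we have $y\le t$. If $k\ne0$ then $(x,k)\in E$, so $x\le t$ or $k\le\nu$, and this also holds if $k=0$. Hence $(t,\nu)\in D$. The dual argument uses $(x,0)$ and $(y,k)$. So $(E,D)\in S$, and we call this element $\beta((y,x),k)$.

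The formula for $E$ turns a meet in either argument into an intersection. The formula for $D$ does the same for a join. When $y=x$, the set $E$ is $\{s:s\le x\}\times(K\setminus\{0\})$, whatever $k$ is. We identify this element with $x$, which embeds $T$ in $S$. The cases $k=0$ and $k=1$ can be read off from $E$. $\square$

**LEMMA 3.2.** *There are lattices $K$, with least and greatest elements $0\ne1$, as follows.*

*(a) For each integer $N\ge2$ there are a finite $K$ and a nonempty set $\Omega\subseteq K$ such that the average over $\Omega$ of any submodular $G$ is at least*

$$\max\{G(0),G(1)\}-|G(1)-G(0)|/N.$$

*(b) For each infinite cardinal $\kappa$ there is a $K$ with this property: for any family of at most $\kappa$ submodular functions on $K$, some $w\in K$ satisfies $G(w)\ge\max\{G(0),G(1)\}$ for every $G$ in the family.*

*Proof.* Given sets $A$ and $B$, let $K$ consist of $0$, $1$, and the pairs $\langle X,Y\rangle$ of nonempty proper subsets $X\subset A$, $Y\subset B$, ordered by inclusion. Meets and joins are taken componentwise, except that a pair with an empty component is read as $0$ and a pair with a full component as $1$. With this convention, fixing either component at a nonempty proper subset gives a lattice homomorphism from a power set into $K$. So a submodular $G$ on $K$ is a submodular set function in each component.

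(a) Let $|A|=|B|=N$, and let $\Omega$ consist of the pairs $\langle A\setminus\{\alpha\},\{\lambda\}\rangle$. For fixed $\lambda$, repeated use of submodularity shows that the sum of $G$ over $\alpha$ is at least $(N-1)G(1)+G(0)$. For fixed $\alpha$, the sum over $\lambda$ is at least $(N-1)G(0)+G(1)$. Averaging gives the claim.

(b) Let $A$ and $B$ be cardinals, viewed as well-ordered sets, with $B>2^\kappa$ and $A>2^B$. Write $A_\alpha=\{\alpha':\alpha'\le\alpha\}$, and define $B_\lambda$ likewise. Assign to $\alpha\in A$ the array of numbers $G\langle A_\alpha,B_{\lambda'}\setminus B_\lambda\rangle$, indexed by $G$ in the family and by $\lambda<\lambda'$. There are at most $2^B$ arrays, so some $\alpha<\alpha'$ receive the same one. Put $X=A_\alpha\cup(A\setminus A_{\alpha'})$.

There are at most $2^\kappa$ arrays $(G\langle X,B_\lambda\rangle)_G$, so some $\lambda<\lambda'$ receive the same one. Put $Y=B_{\lambda'}\setminus B_\lambda$ and $w=\langle X,Y\rangle$. Submodularity gives

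$$G(w)+G\langle A_{\alpha'},Y\rangle\ge G\langle A_\alpha,Y\rangle+G(1),$$
$$G(w)+G\langle X,B_\lambda\rangle\ge G\langle X,B_{\lambda'}\rangle+G(0).$$

In each line the two middle terms are equal and cancel. $\square$

**THEOREM 3.1.** *A function $f$ on a lattice $T$ is universally extendable if and only if it has a bounded interval extension. Moreover, there is a single lattice $S$, depending only on $T$, such that every $f$ with a submodular extension to $S$ is universally extendable.*

*Proof.* Sufficiency is Theorem 2.1. Form $T'$ by adjoining a new least element $\bot$ and a new greatest element $\top$ to $T$. Take $K$ from Lemma 3.2(b) with $\kappa\ge|I(T')|$, and take $S$ and $\beta$ from Lemma 3.1 for $T'$ and $K$.

Let $F$ be a submodular extension of $f$ to $S$. For each $(y,x)\in I(T')$, the function $k\mapsto F(\beta((y,x),k))$ is submodular on $K$, with values $F(y)$ at $0$ and $F(x)$ at $1$. Choose $w$ for this family by Lemma 3.2(b), and put

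$$\Phi(y,x)=F(\beta((y,x),w)).$$

Then $\Phi$ is submodular on $I(T')$, $\Phi(x,x)=F(x)$, and $\Phi(y,x)\ge\max\{F(y),F(x)\}$. By Lemma 2.1, $\Phi$ is an interval extension of $F|T'$. It is bounded above by $\Phi(\bot,\top)$. It is bounded below because (3) gives

$$\Phi(y,x)\ge F(x)\ge F(\bot)+F(\top)-\Phi(\bot,\top).$$

Its restriction to $I(T)$ is a bounded interval extension of $f$. $\square$

**THEOREM 3.2.** *If $T$ is finite and $f$ has a submodular extension to every finite lattice having $T$ as a sublattice, then $f$ is universally extendable. For rational $f$, the property can be decided in time polynomial in $|T|$ and the encoding length of $f$.*

*Proof.* Fix $N\ge2$. Take $K$ and $\Omega$ from Lemma 3.2(a), and the finite lattice $S$ from Lemma 3.1. Given a submodular extension $F$ to $S$, let $\Phi_N(y,x)$ be the average of $F(\beta((y,x),w))$ over $w\in\Omega$. Then $\Phi_N$ is submodular, $\Phi_N(x,x)=f(x)$, and

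$$\Phi_N(y,x)\ge\max\{f(y),f(x)\}-|f(x)-f(y)|/N. \tag{4}$$

Consider the numbers $\delta$ for which some submodular $\Phi$ with diagonal $f$ satisfies $\Phi(y,x)\ge\max\{f(y),f(x)\}-\delta$ throughout. They form the projection of a polyhedron, hence a closed set. This set contains $(\operatorname{osc}f)/N$ for all $N\ge2$, so it contains $0$. Lemma 2.1 and Theorem 2.1 now apply. The system for $\delta=0$ has at most $|T|^2$ variables and $O(|T|^4)$ linear constraints. $\square$

Every finite lattice embeds in a finite partition lattice [12]. So for finite $T$ it is enough to test the embeddings of $T$ in finite partition lattices.

## 4. EXTENSION AND MODULARITY

The following construction supplies the obstructions in this section and the next.

**LEMMA 4.1.** *Let $g,g',h,h'$ be submodular on a lattice $L$, with $g,g'$ isotone, $h,h'$ antitone, and $(g'-g)+(h'-h)\le1$. Define $\gamma$ on $L\times Q$ by*

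$$\gamma(\cdot,00)=g+g',\qquad\gamma(\cdot,01)=\gamma(\cdot,10)=g+h+\tfrac12,\qquad\gamma(\cdot,11)=h+h'.$$

*Then $\gamma$ is submodular.*

*Proof.* The inequality in the hypothesis says that $\gamma$ is submodular in its second variable. The differences $h-g'+\frac12$ and $h'-g-\frac12$ are antitone. Apply Lemma 1.1. $\square$

**THEOREM 4.1.** *For a finite lattice $L$ the following are equivalent.*

*(a) $L$ is modular.*

*(b) Every submodular function on a sublattice of $L\times L$ has a submodular extension to $L\times L$.*

*(c) Every submodular function on $L\times Q$ is universally extendable.*

*(d) Every sublattice of $L\times L$ is the set of minimizers of a submodular function on $L\times L$.*

*Proof.* Assume (a). Products and sublattices of modular lattices are modular, so Corollary 2.1 gives (b) and (c). For (d), let $\rho$ be the height function of $L\times L$. Since $\rho$ is an isotone valuation, both $\rho(s\vee t)$ and $-\rho(s\wedge t)$ are submodular in $(s,t)$. Minimization preserves submodularity [15, Theorem 4.3]. So for a sublattice $T$ the function

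$$\min_{t\in T}\,\bigl(\rho(s\vee t)-\rho(s\wedge t)\bigr)$$

is submodular in $s$. It is nonnegative and vanishes exactly on $T$.

Now suppose $L$ is not modular. By Dedekind's criterion [4] it contains a pentagon $\{o,a,b,c,e\}$. Replacing $a$ and $b$ by a covering pair between them, we may assume that $b$ covers $a$ in $L$. The example following (2) refutes (b). If a submodular function on $L\times L$ attains its minimum at every point of the diagonal, then by (2) it also attains it at $(a,b)$. This refutes (d).

To refute (c), apply Lemma 4.1 with

$$g=\mathbf 1[x\not\le b],\qquad g'=\mathbf 1[x\not\le a],\qquad h=\mathbf 1[x\not\ge a],\qquad h'=\mathbf 1[x\not\ge b].$$

The hypothesis holds because $g'-g$ and $h'-h$ both equal $1$ only when $a<x<b$. Suppose $\gamma$ has an interval extension $\Phi$, and write $\Phi_v(y,x)=\Phi((y,v),(x,v))$.

For $v=01$ and $v=10$, the values of $\gamma(\cdot,v)$ at $a,b,c,o,e$ are $\frac12,\frac12,\frac52,\frac32,\frac32$. So (2) gives $\Phi_v(a,b)\le\frac12$, and

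$$1\ge\Phi_{01}(a,b)+\Phi_{10}(a,b)\ge\Phi_{00}(a,b)+\Phi_{11}(a,b)\ge\gamma(b,00)+\gamma(a,11)=2.$$

Thus no interval extension exists, and by Theorem 3.1, $\gamma$ is not universally extendable. $\square$

The argument that (a) implies (d) follows the one for the Boolean cube in [14, Lemma 3.1]. The failure of (d) shows that on a nonmodular lattice the minimizers of a submodular function obey restrictions beyond closure under meet and join.

The symmetric setting of [5] behaves no better. Let $f\ge0$ on $T\subset S$ be the example following (2), with $S=I(N_5)$, and let $S^d$ denote the dual lattice. Exchanging coordinates is an order-reversing involution of $S\times S^d$ that preserves $T\times T^d$. On $T\times T^d$ the function $f(s)+f(t)$ is nonnegative, symmetric and submodular. It has no submodular extension to $S\times S^d$, since fixing $t\in T$ would give one of $f$.

## 5. PRODUCTS OF CHAINS

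**THEOREM 5.1.** *A universally extendable function on any lattice has finite variation. Conversely, let $T$ be a sublattice of a product of $n$ chains, and let $f$ be submodular on $T$ with $V(f)<\infty$. Then $f$ has a submodular extension with oscillation at most $(n+1)V(f)$ to every lattice having $T$ as a sublattice.*

*Proof.* Let $\Phi$ be a bounded interval extension and let $x_0\le\dots\le x_k$. By (3) and (1),

$$\Phi(x_0,x_k)+\sum_{i=1}^{k-1}f(x_i)\ge\sum_{i=1}^k\max\{f(x_{i-1}),f(x_i)\}.$$

Rearranging gives

$$\sum_i|f(x_i)-f(x_{i-1})|\le2\Phi(x_0,x_k)-f(x_0)-f(x_k)\le2\operatorname{osc}\Phi.$$

For the converse put $V=V(f)$. By submodularity,

$$f(x)-f(y)\le\bigl(f(x)-f(x\wedge y)\bigr)+\bigl(f(x)-f(x\vee y)\bigr)\le V,$$

so $\operatorname{osc}f\le V$. It suffices to find extensions with values between $\inf f$ and $\sup f+nV$. A finite subset of $T$ generates a finite sublattice, so by Lemma 1.2 we may assume that $T$ is finite.

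Fix a coordinate $i$, and let $c_0<\dots<c_k$ be its values on $T$. Let $u_l$ be the greatest element of $T$ whose $i$th coordinate is at most $c_l$. That coordinate of $u_l$ equals $c_l$. Put

$$w_l=\max\{f(u_l)-f(z):z\in T,\ u_l\le z\le u_{l+1}\},\qquad\eta_i(c_l)=w_0+\dots+w_{l-1}.$$

The $w_l$ are nonnegative. Their sum is at most $V$, because the points $u_l$ and the maximizers lie on one chain. So $\eta(x)=\sum_i\eta_i(x_i)$ is an isotone valuation with oscillation at most $nV$.

Let $y$ cover $x$ in $T$, and choose $i$ with $x_i=c_l<y_i$. Both $y\wedge u_l$ and $y\wedge u_{l+1}$ lie between $x$ and $y$. Comparing $i$th coordinates shows that the first is $x$ and the second is $y$. Hence $u_l\le y\vee u_l\le u_{l+1}$, and

$$f(y)-f(x)\ge f(y\vee u_l)-f(u_l)\ge-w_l\ge\eta(x)-\eta(y).$$

Thus $f+\eta$ is isotone, and $\Phi(y,x)=f(x)+\eta(x)-\eta(y)$ is an interval extension bounded above by $\sup f+nV$. Apply Theorem 2.1. $\square$

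This gives a necessary and sufficient form of [15, Theorem 5.2]. The hypothesis there makes $f$ Lipschitz on a bounded set, and so of finite variation.

**COROLLARY 5.1.** *A submodular function on a bounded sublattice $T$ of $\mathbb R^n$ has a submodular extension to $\mathbb R^n$ if and only if it is the sum of a separable function and a function of finite variation.*

*Proof.* Given such a sum, extend the separable part to a separable function and the other part by Theorem 5.1. Conversely, let $F$ be an extension, and enclose $T$ in a closed box with greatest element $q$. By antitone differences,

$$F(x)-\sum_iF(q_1,\dots,q_{i-1},x_i,q_{i+1},\dots,q_n)$$

is isotone on the box, so it has finite variation there. $\square$

The factor $n+1$ in Theorem 5.1 is close to the truth.

**THEOREM 5.2.** *For every $\varepsilon>0$ and all sufficiently large $n$ the following hold.*

*(a) There is a submodular $f$ with $V(f)\le1$ on a sublattice of $\{0,1\}^n$ such that every submodular extension to $\{0,1\}^n$ has oscillation at least $n^{1-\varepsilon}$.*

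*(b) There are a submodular $f$ with $V(f)\le1$ on $\{0,1\}^n$ and a finite lattice $S$ having $\{0,1\}^n$ as a sublattice such that every submodular extension to $S$ has oscillation at least $n^{1-\varepsilon}$.*

The proof combines many copies of the function in Lemma 4.1 into one function of small variation. Each copy forces a fixed increase in the extension, and these increases add up. The copies are arranged by the set system of Frankl and Wilson [6], represented over two different fields as in [1, 9]. A pair of auxiliary coordinates carrying the decisive inequality is also used, for another purpose, in [11].

For $Z\subseteq J$ write $\chi_Z(X)=\mathbf 1[X\cap Z\ne\emptyset]$, and abbreviate $X\cup\{j\}$ to $X+j$.

**LEMMA 5.1.** *Let $p<q$ be primes and let $r\ge pq$. Put $m=\binom r{pq-1}$ and $d=(r+1)^q$. There are an $m$-element set $J$, isotone submodular functions $P,P':2^J\to[0,d]$, and for each $j\in J$ disjoint sets $C_j,R_j\subseteq J\setminus\{j\}$, such that the functions*

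$$P-\chi_{C_j},\qquad P-\chi_{C_j+j},\qquad P'-\chi_{R_j},\qquad P'-\chi_{R_j+j}$$

*are isotone.*

*Proof.* Let $J$ be the set of vectors in $\{0,1\}^r$ with exactly $pq-1$ ones. Put

$$C_j=\{k\ne j:\ j\cdot k\equiv-1\pmod p\},\qquad R_j=\{k\ne j:\ j\cdot k\equiv-1\pmod q\}.$$

These sets are disjoint, because $0\le j\cdot k\le pq-2$ when $k\ne j$.

Let $P(X)$ be the dimension of the space of functions on $X$ given by polynomials of degree at most $p$ over $\mathbb F_p$. This is the rank function of a matroid, and it is at most $d$. The polynomial

$$\varphi_j(k)=\prod_{i=0}^{p-2}(j\cdot k-i)$$

has support $C_j+j$ in $J$. The supports of the polynomials $\varphi_j(k)(k_t-j_t)$, for $1\le t\le r$, have union $C_j$.

Let $Z$ be $C_j$ or $C_j+j$. If $X$ misses $Z$ and $k\in Z$, then some polynomial of degree at most $p$ vanishes on $X$ but not at $k$. Hence $P(X+k)=P(X)+1$, and $P-\chi_Z$ is isotone. Define $P'$ in the same way with $q$ in place of $p$. $\square$

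We now construct the function. Let $M=I(2^J)$, with elements $(Y,X)$ where $Y\subseteq X$. This is a product of $m$ three-element chains: each $j$ is *out* ($j\notin X$), *between* ($j\in X\setminus Y$), or *in* ($j\in Y$). For $j\in J$, let $\gamma_j$ on $M\times Q$ be given by Lemma 4.1 with

$$g=\chi_{C_j}(Y),\qquad g'=\chi_{C_j+j}(Y),\qquad h=\chi_{R_j}(J\setminus X),\qquad h'=\chi_{R_j+j}(J\setminus X).$$

The hypothesis holds because $g'-g\le\mathbf 1[j\in Y]$ and $h'-h\le\mathbf 1[j\notin X]$. The values of $\gamma_j$ lie in $[0,\frac52]$.

Let $|v|$ be the number of ones in $v\in Q$, and define two submodular functions on $M\times Q$ by

$$\Gamma^+=2P(Y)+3|v|,\qquad\Gamma^-=2P'(J\setminus X)-3|v|.$$

Both $\Gamma^+-\gamma_j$ and $\gamma_j-\Gamma^-$ are isotone. In $(Y,X)$ this follows from Lemma 5.1, and in $v$ it follows from the range of $\gamma_j$. All of $\Gamma^+$, $\Gamma^-$ and the $\gamma_j$ take values in $[-6,2d+6]$. Let $\sigma=4d+24$, which is twice the length of this interval. On $T=M\times Q\times2^J$ define

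$$f(\cdot,\cdot,W)=\begin{cases}\Gamma^+&\text{if }W=\emptyset,\\ \gamma_j+2\sigma&\text{if }W=\{j\},\\ \Gamma^-+3\sigma&\text{if }|W|\ge2.\end{cases}$$

**LEMMA 5.2.** *The function $f$ is submodular and $V(f)\le21\sigma$.*

*Proof.* For fixed $W$ the function is submodular, and $f(\cdot,\cdot,W')-f(\cdot,\cdot,W)$ is antitone for $W\subseteq W'$. By Lemma 1.1 it remains to check submodularity in $W$. By [15, Theorem 3.2] it suffices to add two new elements to $W$. The slack in the resulting inequality is

- $\sigma+\gamma_j+\gamma_k-\Gamma^+-\Gamma^-$ when $W=\emptyset$ and $j,k$ are added,
- $\sigma+\Gamma^--\gamma_j$ when $W=\{j\}$,
- zero when $|W|\ge2$.

Each of these is nonnegative.

Along a chain, $v$ changes at most twice, and so does the formula that defines $f$. Each such step contributes at most $\operatorname{osc}f\le4\sigma$. On each of the at most five remaining stretches, $f$ is the sum of an isotone and an antitone function whose oscillations total at most $2d\le\sigma$. $\square$

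Put $\xi_j=(R_j,R_j+j)\in M$. This lies between the diagonal points $\xi_j^-=(R_j,R_j)$ and $\xi_j^+=(R_j+j,R_j+j)$. Since $C_j$ and $R_j$ are disjoint, the values of $f(\cdot,v,\{j\})-2\sigma$ at these points are as in Table I.

**TABLE I**

| | $\xi_j^-$ | $\xi_j$ | $\xi_j^+$ |
|---|---|---|---|
| $v=00$ | $0$ | $0$ | $1$ |
| $v=01$ or $10$ | $1/2$ | $1/2$ | $1/2$ |
| $v=11$ | $1$ | $0$ | $0$ |

**LEMMA 5.3.** *Let $G$ be submodular on $T$ and equal to $f$ at all points with $Y=X$. Suppose that*

$$G(\xi_j,00,\{j\})+G(\xi_j,11,\{j\})\ge4\sigma+\tfrac32\qquad\text{for every }j\in J. \tag{5}$$

*Then $\operatorname{osc}G\ge m/4$.*

*Proof.* Fix $j$. For $X\subseteq J\setminus\{j\}$ define

$$\Delta(X,v,W)=G((X,X+j),v,W)-G((X,X),v,W),$$
$$\Delta'(X,v,W)=G((X+j,X+j),v,W)-G((X,X+j),v,W).$$

These are increments of $G$ in coordinate $j$ of $M$, so both are antitone in $(X,v,W)$.

When $W=\{j\}$ and $v$ is $01$ or $10$, the function $f$ does not depend on that coordinate. Then $\Delta=-\Delta'$, so $\Delta$ is both antitone and isotone in $X$. Hence it is independent of $X$.

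Submodularity in $v$, together with (5) and Table I, gives

$$\Delta(R_j,01,\{j\})+\Delta(R_j,10,\{j\})\ge\tfrac12.$$

So for one of these two values of $v$,

$$\Delta(J\setminus\{j\},00,\emptyset)\ge\Delta(J\setminus\{j\},v,\{j\})=\Delta(R_j,v,\{j\})\ge\tfrac14.$$

The left side is the increment from moving $j$ from *out* to *between* while all other elements are *in*. By antitone differences, this move raises $G(\cdot,00,\emptyset)$ by at least $\frac14$ whatever the states of the other elements. Making the move for each $j$ in turn gives

$$G((\emptyset,J),00,\emptyset)-G((\emptyset,\emptyset),00,\emptyset)\ge m/4.\qquad\square$$

*Proof of Theorem 5.2.* For (a), regard $T$ as a sublattice of $2^J\times2^J\times Q\times2^J\cong\{0,1\}^{3m+2}$. Let $F$ be a submodular extension of $f$ to this cube, and exchange the first two arguments:

$$G((Y,X),v,W)=F((X,Y),v,W).$$

Then $G$ is submodular on $T$ and equals $f$ where $Y=X$. The pairs $(R_j,R_j+j)$ and $(R_j+j,R_j)$ have meet $\xi_j^-$ and join $\xi_j^+$. So Table I gives $G(\xi_j,v,\{j\})\ge2\sigma+1$ for $v=00$ and $v=11$. Thus (5) holds, and $\operatorname{osc}F\ge m/4$.

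For (b), define $f_0(X,v,W)=f((X,X),v,W)$ on $T_0=2^J\times Q\times2^J\cong\{0,1\}^{2m+2}$. This function is submodular with $V(f_0)\le21\sigma$. Let $S$ be the finite lattice in the proof of Theorem 3.2, formed for $T_0$ with $N=4$. A submodular extension $F$ of $f_0$ to $S$ yields a function $\Phi_4$ satisfying (4), whose values are averages of values of $F$. Put

$$G((Y,X),v,W)=\Phi_4((Y,v,W),(X,v,W)).$$

Then $G$ is submodular on $T$ and equals $f$ where $Y=X$. By (4) and Table I, $G(\xi_j,v,\{j\})\ge2\sigma+\frac34$ for $v=00$ and $v=11$. Again (5) holds, and $\operatorname{osc}F\ge m/4$.

After division by $21\sigma$, both examples have variation at most $1$ and force oscillation at least $m/(84\sigma)$. Fix primes $p<q$ with $1/(p-1)<\varepsilon$. Given $n$, take the largest $r$ with $3m+2\le n$. Then $m=\Theta(n)$ and

$$\sigma=O\bigl(n^{q/(pq-1)}\bigr)=O\bigl(n^{1/(p-1)}\bigr).$$

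Hence $m/(84\sigma)\ge n^{1-\varepsilon}$ for large $n$. To reach dimension exactly $n$, multiply the domain and the larger lattice by a cube on which the function does not depend. Fixing the new coordinates in any extension gives an extension of the original function. $\square$

**COROLLARY 5.2.** *(a) Some submodular function of finite variation on a sublattice of $2^{\mathbb N}$ has no bounded submodular extension to $2^{\mathbb N}$.*

*(b) Some bounded submodular function of finite variation on $2^{\mathbb N}$ is not universally extendable.*

*Proof.* For each $k\ge1$, take an example $f_k$ from the corresponding part of Theorem 5.2 that forces oscillation at least $4^k$. Subtract a constant so that $|f_k|\le1$. On the product of their domains, $f=\sum_k2^{-k}f_k$ is bounded and submodular with $V(f)\le1$.

In (a), let $F$ be a submodular extension to the product of the cubes. Fixing all factors but the $k$th gives an extension of $2^{-k}f_k$ plus a constant. So $\operatorname{osc}F\ge2^k$ for every $k$.

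In (b), an interval extension $\Phi$ of $f$ restricts in the same way to an interval extension of $2^{-k}f_k$ plus a constant. Theorem 2.1 then shows that $\operatorname{osc}\Phi\ge2^k$ for every $k$. So $f$ has no bounded interval extension, and Theorem 3.1 applies. $\square$

## 6. COMPARISON WITH CONVEX EXTENSION

A convex function with Lipschitz constant $C$ on a convex subset of a normed space extends to every larger normed space by the formula $\inf_x(f(x)+C\|x-s\|)$. The extension is convex and has the same Lipschitz constant. One first-order bound is therefore sufficient, and the dimension plays no part.

Theorem 5.1 shows that variation has this role for submodular functions of finitely many ordered variables. Theorem 5.2 shows that the price grows almost linearly with the number of variables. With infinitely many variables, or on a finite nonmodular lattice, a bound on the variation can fail to give any extension. In every case the interval extension is the exact condition.

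Two questions remain. We do not know whether $n^{1-\varepsilon}$ in Theorem 5.2 can be replaced by a constant multiple of $n$. We also do not know whether the single test lattice of Theorem 3.1 can always be taken finite when $T$ is finite, since the proof of Theorem 3.2 uses a sequence of finite lattices.
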